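# Blind Super-resolution via Tapered Hankel Thresholding: Unknown Subspaces, Outliers and Deterministic Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for non-convex blind super-resolution need a known random subspace, uncorrupted samples, and an incoherent, well-conditioned target. We propose a method that converges linearly for all source configurations at once, with no dependence on separation or conditioning. Its sample complexity is nearly linear in the number of nonzero coefficients of the point spread functions, so each function may occupy its own unknown subspace of a large dictionary. It also corrects a nearly optimal number of adversarial errors. With more samples, it tolerates any fraction below one half of randomly placed outliers, or works with a deterministic subspace.

## 1. Introduction

In blind super-resolution, $r$ point sources are blurred by unknown point spread functions, and both must be inferred from $n$ low-frequency samples. The task occurs in microscopy, radar and multi-user communication.

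If the point spread functions share a known random subspace of dimension $s$, lifting yields a matrix recovery problem. Atomic norm minimization [1] and Vectorized Hankel Lift [2] solve it from $sr\,\mathrm{polylog}(sn)$ samples for separated or incoherent sources. Mao and Chen [3] introduced the cheaper method PGD-VHL and proved its linear convergence when
$$n\gtrsim \mu_0^2\mu\, s^2r^2\kappa^2\log^2(sn).\tag{1.1}$$
Here $\mu_0$ measures the coherence of the subspace, while $\mu$ and $\kappa$ are the incoherence and the condition number of the lifted target. Hard thresholding [4] and scaled gradient descent [5] have comparable sample requirements. For the non-blind problem with dense Gaussian measurements, a recent non-convex bound is nearly linear in $r$ but retains $\kappa^2$ [6].

This paper reduces the off-grid problem to a sequence of on-grid sparse recovery problems. The resulting method, tapered Hankel thresholding (THT), eliminates $\mu$ and $\kappa$ and strengthens the theorem of [3] in three directions.

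1. **Unknown subspaces and adversarial errors.** If the point spread functions have $K\le rs$ nonzero coefficients in total and $m$ samples are corrupted, then $\mu_0K(m+1)\,\mathrm{polylog}(sn)$ samples suffice. This can be far below $rs$, and even below $s$.
2. **A constant fraction of outliers.** Any fraction below $1/2$ of randomly placed, arbitrarily valued errors can be corrected.
3. **Deterministic subspaces.** A checkable condition replaces the random model. Explicit subspaces satisfy it with $n\gtrsim sr^2\log^2n$.

Several ingredients are borrowed. Windowing was used to make off-grid tones compressible in [7], and to treat frequencies without a gap in [8]. Our taper is a convolution of boxes in the manner of Ingham [9], and its exceptional set comes from a classical covering argument of Cartan type. Admitting singular values in stages appears in [10]. The inner solvers are iterative hard thresholding [11] and $\ell_1$ regression, which was applied to Fourier-sparse functions with random outliers in [12]. The main technical steps here are the leakage bound of Lemma 4.2 and its use in Lemma 4.3.

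Section 2 sets up the model and the method. Section 3 states the guarantees, Section 4 proves them, and Section 5 closes with open questions.

## 2. Algorithm

### 2.1 Problem formulation

Let the sampled spectrum of the $k$-th point spread function be $Bh_k$, where $B\in\mathbb C^{n\times s}$ is known and has rows $b_j^{\mathsf H}$. Put
$$X^\natural=\sum_{k=1}^r d_kh_ka_{\tau_k}^{\mathsf T}\in\mathbb C^{s\times n},\qquad a_\tau=(e^{-2\pi\imath\tau j})_{j=0}^{n-1}.$$
For a matrix $X$ with columns $x_j$, let $\mathcal A(X)_j=b_j^{\mathsf H}x_j$. We observe
$$y=\mathcal A(X^\natural)+f+\epsilon,\qquad \|\epsilon\|_2\le\eta,\tag{2.1}$$
where $f$ contains the outliers.

Let $\mathcal X(r,K)$ be the set of all such $X^\natural$ with $\sum_k\|h_k\|_0\le K$. The locations, amplitudes and supports are arbitrary and unknown. The setting of [3] is $K=rs$ and $f=\epsilon=0$.

Logarithms are natural unless a base is shown. With $\omega_p=2\pi p/n$, the Fourier transform $\widehat S$ of $S\in\mathbb C^{s\times n}$ has columns $\hat s_p=n^{-1/2}\sum_js_je^{-\imath\omega_pj}$. We also use the norm
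$$\|S\|_\sharp=n^{-1/2}\sum_p\|\hat s_p\|_2,\qquad\text{which obeys}\qquad \|S\|_\sharp\le\|S\|_{\mathsf F}\le\sqrt n\|S\|_\sharp .$$

### 2.2 Tapered Hankel thresholding method

Set
$$L=\lceil6000\log n\rceil,\qquad \rho=L/n,\qquad M=8r+\lceil15\log n\rceil .$$
Throughout, $n\ge2$ and $n\ge 3Lr$, which forces $n\ge2\cdot10^5$. The condition $n\ge3Lr$ follows from the sample bounds in Theorems 3.1 and 3.2.

**The taper.** Let $D_\beta(z)=(1+z+\dots+z^{\beta-1})/\beta$ and $\beta_k=\lceil18/(k\rho)\rceil$, and define
$$C(z)=D_{\beta_1}(z)^{\lceil15\log n\rceil}\prod_{k=1}^rD_{\beta_k}(z)^8 .$$
Its degree satisfies $n_0\le(18/\rho)(23\log n+9)\le n/12$. Put $n_1=\lceil n/2\rceil$ and $n_2=n+1-n_1$. For $i=1,2$, let $\phi_i\in\mathbb R^{n_i}$ be the coefficient vector of $(1+z+\dots+z^{n_i-n_0-1})C(z)$.

The coefficients of $C$ are at least $n^{-M}$ and sum to one. Hence $n^{-M}\le\phi_i[j]\le1$, and $\phi_i[j]=1$ for $n_0\le j\le n_i-1-n_0$. Define
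$$w_k=\frac1n\sum_{i+j=k}\phi_1[i]\phi_2[j],\qquad W=\mathrm{diag}(w_0,\dots,w_{n-1}).$$
Then
$$n^{-2M-1}\le w_k\le1\ \text{ for all }k,\qquad w_k\ge\tfrac1{12}\ \text{ for }n/4\le k\le3n/4.\tag{2.2}$$
The method estimates $V^\natural=X^\natural W$, using the identity $\mathcal A(XW)=W\mathcal A(X)$.

**The lift.** For a row vector $v$ of length $n$, define the $n_1\times n_2$ matrix
$$\mathcal L(v)_{ij}=\frac{\phi_1[i]\phi_2[j]}{nw_{i+j}}\,v_{i+j}.$$
Let $\mathcal H^*$ sum a matrix along its antidiagonals. The multipliers on each antidiagonal are positive and sum to one, so $\mathcal H^*\mathcal L(v)=v$ and $\|\mathcal L(v)\|_{\mathsf F}\le\|v\|_2$. Let $\mathcal T_\lambda$ set to zero all singular values not exceeding $\lambda$.

> **Algorithm 1 (THT).** Input: $B$, $y$, $r$, $\eta$ and a decoder $\mathcal D$. Set $V_0=0$. For $t=0,1,\dots$:
>
> 1. Put $X_t=V_tW^{-1}$ and $\delta_t=n^{1-t}(\|y\|_2+\eta)+9\eta$.
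> 2. Form $V_t'$ by replacing each row $v$ of $V_t$ with $\mathcal H^*\mathcal T_{n^7\delta_t}\mathcal L(v)$.
> 3. Set $V_{t+1}=V_t'+\mathcal D\big(Wy-\mathcal A(V_t'),\delta_t\big)$.

We use two decoders $\mathcal D(z,\delta)$. Both start at $S^0=0$ and return $S^{i_*}$, where $i_*=\lceil11\log_2n\rceil$.

**Gradient decoder.** Let $\mathcal M$ be one of the sets
$$\mathcal M_1=\{(S,f):\|\widehat S\|_0\le LK,\ \|f\|_0\le m\},$$
$$\mathcal M_2=\{(S,0):\widehat S\text{ has at most }Lr\text{ nonzero columns}\}.$$
Let $f^0$ keep the $m$ largest entries of $z$, with $m=0$ for $\mathcal M_2$. Writing $\mathcal B(S,f)=\mathcal A(S)+f$ and $x^i=(S^i,f^i)$, iterate
$$x^{i+1}=\mathcal P_{\mathcal M}\big(x^i+\mathcal B^*(z-\mathcal Bx^i)\big),$$
where $\mathcal P_{\mathcal M}$ returns a nearest point of $\mathcal M$.

**Subgradient decoder.** Let $\varrho_i=2^{-i}n^9\delta$. Run $n$ projected subgradient steps from $S^i$ on
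$$\min_U\ \tfrac1n\|z-\mathcal A(U)\|_1\quad\text{subject to}\quad\|U-S^i\|_\sharp\le\varrho_i .$$
Form $S^{i+1}$ by keeping the $Lr$ largest Fourier columns of the best iterate. In the Euclidean norm $\|\cdot\|_{\mathsf F}/\sqrt n$, the feasible set has radius at most $\varrho_i$ and the loss is $\max_j\|b_j\|_2$-Lipschitz. With the standard step size, the optimality gap is therefore at most $\varrho_i\max_j\|b_j\|_2/\sqrt n$.

**Cost.** Products with $Y=\mathcal L(v)$ take $O(n\log n)$ flops. The proofs allow $Y$ in step 2 to be replaced by any $\widetilde Y$ with $\|\widetilde Y-Y\|\le(n-1)\sigma_{r+1}(Y)$, which a randomized range finder provides with high probability [13]. With the gradient decoder, one outer iteration then costs $O(sr^2n)$ up to logarithmic factors, as does one step of PGD-VHL. All counts refer to exact arithmetic.

## 3. Main results

We say that THT *succeeds* if
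$$\|(X_t-X^\natural)W\|_{\mathsf F}\le n^{1-t}(\|y\|_2+\eta)+9\eta\qquad\text{for all }t\ge0.\tag{3.1}$$
By (2.2), success gives stable recovery of the central half of the columns. When $\eta=0$, it gives linear convergence of the whole matrix:
$$\|X_t-X^\natural\|_{\mathsf F}\le n^{2M+2-t}\|y\|_2 .\tag{3.2}$$

The first two theorems use the random model of [3].

**Assumption 3.1.** The vectors $b_j$ are independent copies of a vector $b$ with $\mathbb E\,bb^{\mathsf H}=I_s$ and $\max_\ell|b[\ell]|^2\le\mu_0$.

Below, $c_0$ is a sufficiently large absolute constant.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, $r\le K\le rs$, $m\ge0$, and*
$$n\ge c_0\,\mu_0K\log n\,\big(m+\log^2n\,\log(sn)\big).$$
*With probability at least $1-(sn)^{-\log n}$, THT with the gradient decoder on $\mathcal M_1$ succeeds simultaneously for all $X^\natural\in\mathcal X(r,K)$, all $f$ with $\|f\|_0\le m$, and all $\epsilon$ with $\|\epsilon\|_2\le\eta$.*

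**Remark 3.1.** For $K=rs$ and $m=0$, the hypothesis follows from (1.1) up to an absolute constant. By (3.2), accuracy $\varepsilon\|y\|_2$ takes $O(r+\log n+\log(1/\varepsilon)/\log n)$ iterations, compared with $O((\mu_0\mu sr\kappa)^2\log(1/\varepsilon))$ in [3]. If each point spread function uses only $s_0$ unknown columns of $B$, then $K=rs_0$, and $s$ enters only through a logarithm.

**Remark 3.2.** For bounded $\mu_0$, both terms are optimal up to logarithms in general. Dimension counting gives $n\ge K$. For the second term, let $K=rs$, $r\mid n$, and let $b$ be a random column of the $s\times s$ DFT matrix. Some pair, consisting of a residue of $j$ modulo $r$ and a value $h$ of $b_j$, occurs for at most $n/K$ indices. The matrix whose columns equal $h$ on that residue class and vanish elsewhere has $r$ sources and at most $n/K$ nonzero samples. Thus $n>Km$ is necessary.

**Remark 3.3.** The weight $W$ cannot be omitted from the noisy bound. For $2\le s\le n$, take a unit vector $h$ orthogonal to $b_0,\dots,b_{s-2}$. Let $X$ have columns $T_{r-1}(1+2(s-1-j)/n)\,h$, where $T_{r-1}$ is the Chebyshev polynomial. This is a limit of matrices with $r$ coalescing sources. It satisfies $\|\mathcal A(X)\|_2\le\sqrt{\mu_0sn}$, whereas $\|X\|_{\mathsf F}\ge\frac12e^{(r-1)\sqrt{(s-1)/n}}$.

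Many more errors can be corrected if their positions are random. Put
$$\nu=\sup_{x\ne0}\frac{\|x\|_2}{\mathbb E|b^{\mathsf H}x|}.$$
Assumption 3.1 gives $1\le\nu^2\le\mu_0s$. For Rademacher entries, the fourth moment gives $\nu^2\le3$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Let $O$ contain each index independently with probability $\alpha<1/2$, independently of $B$, and let*
$$n\ge c_0(1-2\alpha)^{-2}\nu^2\mu_0\,sr^2\log^3n .$$
*With probability at least $1-n^{-2}$, THT with the subgradient decoder and $\eta=0$ succeeds simultaneously for all $X^\natural\in\mathcal X(r,rs)$ and all $f$ supported on $O$.*

**Remark 3.4.** The threshold $1/2$ is sharp. At $\alpha=1/2$, the set $O$ and its complement have the same law. Filling $O$ with the samples of a second signal makes the two signals indistinguishable.

The last theorem uses no randomness. Define the computable quantity
$$\vartheta(B)=\max_{0\le p<n}\Big\|\frac1n\sum_jb_jb_j^{\mathsf H}e^{\imath\omega_pj}-\mathbf 1_{p=0}I_s\Big\|.$$

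**Theorem 3.3.** *If $12Lr\,\vartheta(B)\le1$, then THT with the gradient decoder on $\mathcal M_2$ succeeds for all $X^\natural\in\mathcal X(r,rs)$, $f=0$ and $\|\epsilon\|_2\le\eta$.*

*Moreover, let $q$ be a prime power, $d\ge2$, $s=q-1$ and $n=q^d-1$. There is an explicit $B$ with $\vartheta(B)\le\sqrt{2s/n}$, so the condition holds for it whenever $n\ge288\,sr^2L^2$.*

## 4. Proofs

### 4.1 Leakage of the taper

Distances between angles are taken modulo $2\pi$. Let $\Theta$ be a set of at most $r$ angles. Call $\omega$ *crowded* if, for some integer $k\ge1$, at least $k$ points of $\Theta$ are at distance less than $k\rho$ from $\omega$. Otherwise call it *free*. Enlarging $\Theta$ can only enlarge the crowded set.

**Lemma 4.1.** *At most $L|\Theta|$ of the grid points $\omega_p$ are crowded.*

*Proof.* Give each crowded grid point an open arc centred there, of some radius $k\rho$, that contains at least $k$ points of $\Theta$. Select disjoint arcs greedily in order of decreasing radius. Their radii $k_i\rho$ satisfy $\sum k_i\le|\Theta|$, and the doubled arcs cover all crowded grid points. A doubled arc contains at most $2k_iL/\pi+1\le k_iL$ grid points. ∎

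**Lemma 4.2.** *Let $\phi\in\{\phi_1,\phi_2\}$, and let $x$ be any linear combination of the sequences $(e^{\imath\theta j})_j$ with $\theta\in\Theta$. If $\omega$ is free, then*
$$\Big|\sum_j\phi[j]x[j]e^{-\imath\omega j}\Big|\le n^{-12}\Big(\sum_j|\phi[j]x[j]|^2\Big)^{1/2}.$$

The right side does not involve the coefficients of the combination. These may be arbitrarily large when sources nearly coincide.

*Proof.* By modulation and scaling, assume that $\omega=0$ and $\sum_j|\phi[j]x[j]|^2=1$. Let $N\in[n/2,n/2+1]$ be the length of $\phi$, and put $j_0=\lfloor N/2\rfloor$. Write $x[j]=\sum_kc_kz_k^{j-j_0}$ with $z_k=e^{\imath\theta_k}$. Take all angles in $(-\pi,\pi]$ and order the $\theta_k$ by modulus. Freeness means that $|\theta_k|\ge k\rho$.

Define
$$\Phi(z)=\sum_j\phi[j]z^{j-j_0},\qquad \Psi(z)=\sum_k\frac{c_k}{z-z_k},\qquad u(\theta)=\min\{r,2|\theta|/\rho\},$$
$$\mathcal R=\{e^{v+\imath\theta}:\ |\theta|>\rho/2,\ |v|<16u(\theta)/n\}.$$
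The region $\mathcal R$ contains every $z_k$, and its closure avoids $0$. Its boundary has length at most $e(4\pi+4)<16\pi$. By the residue theorem,
$$\sum_j\phi[j]x[j]=\sum_kc_k\Phi(z_k)=\frac1{2\pi\imath}\oint_{\partial\mathcal R}\Phi(z)\Psi(z)\,dz.\tag{4.1}$$
Fix $z=e^{v+\imath\theta}\in\partial\mathcal R$ and write $u=u(\theta)\ge1$.

*Step 1: the bound on $\Phi$.* For real $a,a'$ we have $\cosh a\,|\sin a'|\le|\sinh(a+\imath a')|\le\cosh a$. Together with the triangle inequality, this gives
$$|z|^{-(\beta-1)/2}|D_\beta(z)|=\frac{|\sinh(\beta(v+\imath\theta)/2)|}{\beta\,|\sinh((v+\imath\theta)/2)|}\le e^{(\beta-1)|v|/2}\min\Big\{1,\frac{\pi}{\beta|\theta|}\Big\}.$$
For $k\le u$ we have $\pi/(\beta_k|\theta|)\le\pi/9<1/e$. Since $\Phi(z)=z^{-j_0}(N-n_0)D_{N-n_0}(z)C(z)$, multiplying these bounds yields
$$|\Phi(z)|\le n^{-14}e^{N|v|/2}e^{8-8u}.\tag{4.2}$$

*Step 2: an annihilating polynomial.* Call $k$ *near* if $|\theta_k|<2|\theta|$, and *far* otherwise. There are at most $u$ near indices, and there are none if $|\theta|=\rho/2$. So if a near index exists, then $|v|=16u/n$. For near $k$, put
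$$q_k(\zeta)=\tfrac12(\zeta^a-z_k^a),\qquad a=\lceil n/(16u)\rceil .$$
Since $a|v|\ge1$, we have $|q_k(z)|\ge(1-e^{-1})/2\ge e^{-2}$.

For far $k$, the angular distance $\Delta_k$ from $\theta$ to $\theta_k$ is at least $|\theta_k|/2\ge k\rho/2$. Put $a_k=\lceil\pi/(2\Delta_k)\rceil$. Then $a_k\Delta_k\in[\pi/2,3\pi/2]$, so $\gamma_k=\cos(a_k\Delta_k)\le0$. Define
$$q_k(\zeta)=\frac{\frac12\big[(\zeta e^{-\imath\theta})^{a_k}+(\zeta e^{-\imath\theta})^{-a_k}\big]-\gamma_k}{1-\gamma_k}.$$
Here $q_k(z)=(\cosh(a_kv)-\gamma_k)/(1-\gamma_k)\ge1$.

In both cases $q_k(z_k)=0$, and $|q_k|\le1$ on the unit circle. Thus $q=\prod_kq_k$ vanishes at every $z_k$, is bounded by one on the circle, and satisfies $|q(z)|\ge e^{-2u}$. Its exponents lie in $[-J,J]$ for an integer
$$J\le\frac n{16}+\frac\pi\rho(1+\log r)+r\le\frac n{10}.$$

*Step 3: the bound on $\Psi$.* Expand
$$\frac{q(z)-q(\zeta)}{z-\zeta}=\sum_{|i|\le J}p_i\zeta^i .$$
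By Parseval's identity, the coefficients of $q$ have $\ell_1$ norm at most $\sqrt{2J+1}$. Dividing monomial by monomial gives $|p_i|\le e^{J|v|}\sqrt{2J+1}$, so $\|p\|_2\le ne^{J|v|}$.

Set $\zeta=z_k$, multiply by $c_k$ and sum over $k$. This gives
$$q(z)\Psi(z)=\sum_{|i|\le J}p_i\,x[j_0+i].$$
The taper equals one on $[j_0-J,j_0+J]$, so the Cauchy–Schwarz inequality yields
$$|\Psi(z)|\le ne^{J|v|+2u}.\tag{4.3}$$

Finally, $(J+N/2)|v|\le6u$. Hence (4.2) and (4.3) give $|\Phi\Psi|\le e^8n^{-13}$ on $\partial\mathcal R$. The modulus of (4.1) is at most $8e^8n^{-13}\le n^{-12}$. ∎

### 4.2 Reduction to the grid

For row $\ell$, let $\Theta_\ell=\{-2\pi\tau_k:h_k[\ell]\ne0\}$, and call the row *active* if $\Theta_\ell\ne\emptyset$. We assume that at most $n$ rows are active, and verify this in the proof of each theorem.

Let $\Lambda$ be the set of pairs $(\ell,p)$ such that $\omega_p$ is crowded for $\Theta_\ell$. Apply Lemma 4.1 to each $\Theta_\ell$ and to their union. It shows that $\Lambda$ has at most $LK$ elements and meets at most $Lr$ columns. Call $(S,G)$ *admissible* if $\widehat S$ is supported on $\Lambda$ and $G$ vanishes on the inactive rows.

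**Lemma 4.3.**

*(i) We have $V^\natural=S+G$ for an admissible pair with $\|G\|_{\mathsf F}\le n^{-11}\|V^\natural\|_{\mathsf F}$.*

*(ii) Let $\|V-V^\natural\|_{\mathsf F}\le\delta$ with $\delta>0$, and let $V'$ result from step 2 with threshold $\lambda=n^7\delta$. Then $V^\natural-V'=S+G$ for an admissible pair with*
$$\|S\|_{\mathsf F}\le n^9\delta,\qquad\|G\|_{\mathsf F}\le n^{-3}\delta.\tag{4.4}$$

*Proof.* Fix a row $v^\natural$ of $V^\natural$, with index $\ell$, and let $Z=\mathcal L(v^\natural)$. Then
$$Z_{ij}=\frac1n\sum_kd_kh_k[\ell]\,\big(\phi_1[i]e^{-2\pi\imath\tau_ki}\big)\big(\phi_2[j]e^{-2\pi\imath\tau_kj}\big).$$
So $Z$ has rank at most $r$, and its column and row spaces consist of tapered sums as in Lemma 4.2. Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $Z$ and $Z^{\mathsf H}$.

For any matrix $E$, the $p$-th Fourier coefficient of $\mathcal H^*E$ is $n^{-1/2}u_1^{\mathsf T}Eu_2$, where $u_i=(e^{-\imath\omega_pj})_{j<n_i}$ has norm at most $\sqrt n$. If $(\ell,p)\notin\Lambda$, Lemma 4.2 gives
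$$\|u_1^{\mathsf T}P\|_2\le n^{-12},\qquad\|Qu_2\|_2\le n^{-12}.\tag{4.5}$$
Since $v^\natural=\mathcal H^*(PZ)$ and $\|Z\|\le\|v^\natural\|_2$, each such coefficient of $v^\natural$ is at most $n^{-12}\|v^\natural\|_2$. Summing squares proves (i).

For (ii), let $\widetilde Y$ be the matrix that is thresholded in row $\ell$. The exact lift $Y$ satisfies $\sigma_{r+1}(Y)\le\|Y-Z\|\le\delta$, so $\|\widetilde Y-Z\|\le n\delta$. Inactive rows are therefore set to zero.

In an active row, put $Z'=\mathcal T_\lambda\widetilde Y$ and $E=Z'-Z$. Then $\|E\|\le\lambda+n\delta\le2n^7\delta$. Moreover, $Z'=\widetilde Y(Z')^\dagger\widetilde Y$ and $\|(Z')^\dagger\|\le1/\lambda$. Since $P^\perp Z=0$ and $ZQ^\perp=0$,
$$\|P^\perp EQ^\perp\|=\big\|P^\perp(\widetilde Y-Z)(Z')^\dagger(\widetilde Y-Z)Q^\perp\big\|\le n^{-5}\delta .$$
Now write $E=PE+P^\perp EQ+P^\perp EQ^\perp$ and apply (4.5). Each Fourier coefficient of $\mathcal H^*E$ outside $\Lambda$ is at most
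$$4n^{-5}\delta+n^{-9/2}\delta\le n^{-4}\delta .$$
Each coefficient in $\Lambda$ is at most $\sqrt n\|E\|\le n^8\delta$. The active rows have at most $n^2$ coefficients in total, which gives (4.4). ∎

**Lemma 4.4.** *Suppose that for every admissible $(S,G)$, the vector $z=\mathcal A(S+G)+W(f+\epsilon)$ satisfies:*

*(a) $\|S\|_{\mathsf F}\le\sqrt n\,\big(\|z\|_2+\eta+\sqrt{2n}\|G\|_{\mathsf F}\big)$;*

*(b) $\|\mathcal D(z,\delta)-S\|_{\mathsf F}\le\delta/(4n)+9\eta/2$ whenever (4.4) holds.*

*Then THT succeeds.*

*Proof.* Apply (a) to the pair in Lemma 4.3(i), for which $z=Wy$. We obtain
$$\|V^\natural\|_{\mathsf F}\le\sqrt n(\|y\|_2+\eta)+(\sqrt2\,n+1)n^{-11}\|V^\natural\|_{\mathsf F}.$$
Hence $\|V_0-V^\natural\|_{\mathsf F}\le\delta_0$. The case $\delta_0=0$ is trivial. Otherwise, suppose that $\|V_t-V^\natural\|_{\mathsf F}\le\delta_t$. Lemma 4.3(ii) and (b) give
$$\|V_{t+1}-V^\natural\|_{\mathsf F}\le\frac{\delta_t}{4n}+\frac{9\eta}2+n^{-3}\delta_t\le\delta_{t+1}.$$
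By induction, (3.1) holds. ∎

### 4.3 Proofs of Theorems 3.1 and 3.3

The next lemma is the usual analysis of iterative hard thresholding.

**Lemma 4.5.** *Suppose that $(S,Wf)\in\mathcal M$ and $\|\mathcal A(G)\|_2\le\sqrt{2n}\|G\|_{\mathsf F}$ for all admissible $(S,G)$. Suppose also that*
$$\big|\|\mathcal Bx\|_2^2-\|x\|^2\big|\le\tfrac14\|x\|^2\qquad\text{for all }x\in\mathcal M+\mathcal M+\mathcal M,\tag{4.6}$$
*where pairs carry the Euclidean norm. Then the gradient decoder satisfies (a) and (b).*

*Proof.* Write $z=\mathcal Bx+v$, with $x=(S,Wf)$ and $\|v\|_2\le\eta+\sqrt{2n}\|G\|_{\mathsf F}$. The lower bound in (4.6) gives (a).

The point $x^{i+1}$ is at least as close to the gradient update as $x$ is. Therefore
$$\|x^{i+1}-x\|^2\le2\,\mathrm{Re}\big\langle x^{i+1}-x,\ (\mathcal I-\mathcal B^*\mathcal B)(x^i-x)+\mathcal B^*v\big\rangle .$$
The points $x$, $x^i$ and $x^{i+1}$ span a subspace on which (4.6) holds. It follows that
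$$\|x^{i+1}-x\|\le\tfrac12\|x^i-x\|+\sqrt5\|v\|_2 .$$
Also $\|f^0-Wf\|_2\le2\|z-Wf\|_2$, so $\|x^0-x\|\le4\|S\|_{\mathsf F}+2\|v\|_2$. Hence
$$\|x^{i_*}-x\|\le4n^{-11}\|S\|_{\mathsf F}+2\sqrt5\|v\|_2,$$
and (b) follows from (4.4). ∎

We use the following result of Brugiapaglia, Dirksen, Jung and Rauhut. It is [14, Theorem 1.1], specialized to isotropic vectors and a fixed accuracy.

**Lemma 4.6.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\psi_1,\dots,\psi_n\in\mathbb C^N$ be i.i.d. and isotropic, with entries of modulus at most $\sqrt{\mu_0}$. If $n\ge c_1\mu_0k\log(eN)\log^2(c_1\mu_0k)$, then with probability at least $1-2e^{-c_2n/(\mu_0k)}$, every $k$-sparse unit vector $u$ satisfies*
$$\Big|\frac1n\sum_i|\psi_i^{\mathsf H}u|^2-1\Big|\le\frac1{200}.$$

*Proof of Theorem 3.1.* Let $k=3LK$ and $\psi(j,b)=(b[\ell]e^{-\imath\omega_pj})_{\ell,p}\in\mathbb C^{sn}$. Then
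$$\mathcal A(S)_j=n^{-1/2}\psi(j,b_j)^{\mathsf H}\mathrm{vec}(\widehat S).$$
Put $Q(j,b)=\psi(j,b)\psi(j,b)^{\mathsf H}/n$ and $\bar Q(j)=\mathbb E_bQ(j,b)$, so that $\sum_j\bar Q(j)=I$. Let $[A]$ denote the supremum of $|u^{\mathsf H}Au|$ over $k$-sparse unit vectors. We must bound $\Delta=[\sum_jQ(j,b_j)-I]$.

The summands are not identically distributed, so we compare with
$$\Delta'=\Big[\sum_{i=1}^nQ(J_i,b_i')-I\Big].$$
Here the $J_i$ are uniform indices and the $b_i'$ are copies of $b$, all independent. Let $q\ge1$. Jensen's inequality, conditional on $(J_i)$, gives
$$\Big\|\Big[\sum_i\big(Q(J_i,b_i')-\bar Q(J_i)\big)\Big]\Big\|_{L^q}\le2\|\Delta'\|_{L^q}.$$
Given $(J_i)$, these summands are independent and centred. Keeping only the first occurrence of each index therefore does not increase the left side. The remaining sum has the law of $\sum_j\chi_j(Q(j,b_j)-\bar Q(j))$, where $\chi_j$ indicates that $j$ occurs among the $J_i$. The $\chi_j$ are independent of $B$ and have a common mean of at least $1/2$. Averaging over them gives
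$$\|\Delta\|_{L^q}\le4\|\Delta'\|_{L^q}.$$

Lemma 4.6 applies to $\Delta'$, and $\Delta'\le\mu_0k\le n$ always. Take $q=\log n\,\log(sn)$. For large $c_0$,
$$\|\Delta'\|_{L^q}\le\frac1{200}+n\big(2e^{-c_2n/(\mu_0k)}\big)^{1/q}\le\frac1{100}.$$
Markov's inequality gives $\Delta\le1/8$ with probability at least $1-e^{-q}=1-(sn)^{-\log n}$.

If $\|\widehat S\|_0\le3LK$, then $|\mathcal A(S)_j|\le\sqrt{3\mu_0LK/n}\,\|S\|_{\mathsf F}$ for every $j$. For $\|f'\|_0\le3m$, it follows that
$$2|\langle\mathcal A(S),f'\rangle|\le3\sqrt{\mu_0LKm/n}\,\big(\|S\|_{\mathsf F}^2+\|f'\|_2^2\big)\le\tfrac18\|(S,f')\|^2 .$$
Together with $\Delta\le1/8$, this proves (4.6). At most $K\le n/\mu_0\le n$ rows are active, so $\|\mathcal A(G)\|_2\le\sqrt n\|G\|_{\mathsf F}$ for admissible pairs. Lemmas 4.5 and 4.4 complete the proof. ∎

*Proof of Theorem 3.3.* The term $p=0$ in $\vartheta(B)<1$ shows that $s\le n$ and $\|b_j\|_2^2\le2n$. If $\widehat S$ has at most $3Lr$ nonzero columns, expanding the square gives
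$$\big|\|\mathcal A(S)\|_2^2-\|S\|_{\mathsf F}^2\big|\le\vartheta(B)\Big(\sum_p\|\hat s_p\|_2\Big)^2\le\tfrac14\|S\|_{\mathsf F}^2 .$$
Lemmas 4.5 and 4.4 prove the first claim.

For the second claim we use the trace construction behind Singer difference sets. Let $g$ generate $\mathbb F_{q^d}^*$, and let $\mathrm{Tr}$ be the trace to $\mathbb F_q$. Index an orthonormal basis $(u_a)$ of $\mathbb C^s$ by $a\in\mathbb F_q^*$, put $u_0=0$, and set
$$b_j=\sqrt{n/q^{d-1}}\;u_{\mathrm{Tr}(g^j)}.$$
With the character $\chi(g^j)=e^{\imath\omega_pj}$, the matrix $\frac1n\sum_jb_jb_j^{\mathsf H}e^{\imath\omega_pj}$ is diagonal in this basis. Its entries are $q^{1-d}\sum_{\mathrm{Tr}\,x=a}\chi(x)$, which equal one when $p=0$.

For $p\ne0$, let $\psi$ be a nontrivial additive character of $\mathbb F_q$. Orthogonality gives
$$\sum_{\mathrm{Tr}\,x=a}\chi(x)=\frac1q\Big(\sum_{t\in\mathbb F_q^*}\psi(-ta)\overline{\chi(t)}\Big)\Big(\sum_{x\ne0}\chi(x)\psi(\mathrm{Tr}\,x)\Big).$$
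The two Gauss sums have moduli at most $q^{1/2}$ and $q^{d/2}$ [15, Theorem 5.11]. Hence $\vartheta(B)\le q^{-(d-1)/2}\le\sqrt{2s/n}$. ∎

### 4.4 Proof of Theorem 3.2

Put
$$\xi=10\sqrt{\frac{\mu_0s\log n}{n}},\qquad\Gamma=\frac{3Lr\nu}{1-2\alpha}.$$
The hypothesis gives $12\Gamma\xi\le1$, and in particular $\Gamma\le\sqrt n$ and $s\le n$. Let $\sigma_j=-1$ on $O$ and $\sigma_j=1$ elsewhere. For $U\in\mathbb C^{s\times n}$ with columns $u_j$, define
$$\mathcal N(U)=\frac1n\sum_j\sigma_j|b_j^{\mathsf H}u_j|,\qquad \Xi=\sup_{\|U\|_\sharp\le1}\big(\mathbb E\,\mathcal N(U)-\mathcal N(U)\big).$$

*Step 1: a uniform lower bound.* The modulus $|\zeta|$ is $\pi/2$ times the average of $|\mathrm{Re}(e^{\imath\theta}\zeta)|$ over $\theta$. The unit ball of $\|\cdot\|_\sharp$ is invariant under multiplication by $e^{\imath\theta}$. Symmetrization and the contraction principle, with Rademacher signs $\varepsilon_j$, therefore give
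$$\mathbb E\,\Xi\le\frac\pi n\,\mathbb E\max_p\Big\|\sum_j\varepsilon_jb_je^{-\imath\omega_pj}\Big\|_2\le\frac\pi n\Big(\sqrt{ns}+\sqrt{2n\mu_0s\log n}\Big).$$
The second inequality holds because each norm has mean at most $\sqrt{ns}$ and bounded differences $2\sqrt{\mu_0s}$.

Since $\|u_j\|_2\le\|U\|_\sharp$, the variable $\Xi$ has bounded differences $2\sqrt{\mu_0s}/n$. McDiarmid's inequality gives $\Xi\le\xi$ with probability at least $1-n^{-2}$. Also,
$$\mathbb E\,\mathcal N(U)\ge\frac{1-2\alpha}{\nu n}\sum_j\|u_j\|_2\ge\frac{1-2\alpha}{\nu}\,\|U\|_\flat,\qquad\text{where }\|U\|_\flat=n^{-1/2}\max_p\|\hat u_p\|_2 .$$
On the event $\Xi\le\xi$, every $U$ therefore satisfies
$$3Lr\|U\|_\flat\le\Gamma\big(\mathcal N(U)+\xi\|U\|_\sharp\big).\tag{4.7}$$

*Step 2: condition (a).* Let $(S,G)$ be admissible. Outside $O$ we have $\mathcal A(S)=z-\mathcal A(G)$, so
$$\mathcal N(S)\le\big(\|z\|_2+\|\mathcal A(G)\|_2\big)/\sqrt n.$$
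Since $\|S\|_\sharp\le Lr\|S\|_\flat$ and $\Gamma\xi\le1/12$, inequality (4.7) gives
$$\|S\|_{\mathsf F}\le\sqrt n\|S\|_\sharp\le\Gamma\big(\|z\|_2+\|\mathcal A(G)\|_2\big).$$
As $\|\mathcal A\|\le\sqrt{\mu_0s}\le\sqrt n$, this implies (a).

*Step 3: condition (b).* Assume (4.4). We show by induction that $\|S^i-S\|_\sharp\le\varrho_i$ for $i\le i_*$. The case $i=0$ is immediate.

Suppose the bound holds for some $i<i_*$, and let $U$ be the best iterate of round $i$. Then $S$ is feasible, and $E=U-S$ satisfies $\|E\|_\sharp\le2\varrho_i$. The loss of $U$ exceeds that of $S$ by at most $\xi\varrho_i$.

In passing from $S$ to $U$, the $j$-th absolute residual increases by at least $-|\mathcal A(E)_j|$ if $j\in O$. It increases by at least $|\mathcal A(E)_j|-2|\mathcal A(G)_j|$ if $j\notin O$. Hence
$$\mathcal N(E)\le\xi\varrho_i+\frac{2\|\mathcal A(G)\|_2}{\sqrt n}\le\xi\varrho_i+\xi n^{-3}\delta\le2\xi\varrho_i,$$
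where we used $\varrho_i\ge n^{-2}\delta$. By (4.7), $3Lr\|E\|_\flat\le4\Gamma\xi\varrho_i\le\varrho_i/3$.

It remains to account for the truncation. Normalize Fourier columns by $n^{-1/2}$. Each retained column of $U$ has error at most $\|E\|_\flat$. If a column in the support of $\widehat S$ is discarded, then a column at least as large is retained outside that support. The corresponding column of $S$ thus has norm at most $2\|E\|_\flat$. Consequently
$$\|S^{i+1}-S\|_\sharp\le3Lr\|E\|_\flat\le\varrho_{i+1}.$$
This closes the induction, and
$$\|S^{i_*}-S\|_{\mathsf F}\le\sqrt n\,\varrho_{i_*}\le n^{-3/2}\delta\le\delta/(4n).$$
Lemma 4.4 completes the proof. ∎

## 5. Conclusion

After one thresholding step on a tapered Hankel matrix, the estimation error is sparse on the Fourier grid up to a polynomially small remainder. This yields linearly convergent blind super-resolution with unknown subspaces, with outliers, and with deterministic subspaces, free of incoherence and conditioning assumptions.

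The guarantees concern THT and do not improve the analysis of PGD-VHL itself. The constants are large, and we have not studied finite precision or run experiments. Whether the factor $r^2$ in Theorems 3.2 and 3.3 can be reduced is left open.
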